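\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bn}{\bm{\zeta}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Proof and a Correction of the Convergence Bound for Differentially Private Periodic Averaging SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Federated learning saves communication by averaging local models only periodically, and it protects data by adding noise to local gradients. Hu, Guo, Ratazzi and Gong combined the two in the DP-PASGD scheme and claimed that its expected optimality gap after $K$ iterations is at most $(1-\eta\lambda)^K(\alpha-B)/K+B$, where $\alpha$ is the initial gap and $B$ is an explicit error floor. This claim is false as printed, already for a one-dimensional quadratic. This paper gives a short, self-contained proof of the bound without the factor $1/K$. The assumptions, the range of learning rates, the contraction factor and the floor $B$ are unchanged, and the bound holds for the last iterate. The proof consists of two scalar inequalities and one telescoping sum, and it does not use convexity. We also prove the printed inequality, with its factor $1/K$, on a range of $K$ that is optimal up to an absolute constant whenever the aggregation period is at least two.
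\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}

\IEEEPARstart{D}{evices} in the Internet of things hold private data and can afford little communication. The DP-PASGD scheme of Hu, Guo, Ratazzi and Gong~\cite{hu} addresses both constraints. Each of $M$ devices runs stochastic gradient descent (SGD) with added Gaussian noise, and a server averages the models once every $\tau$ steps. The period, the noise level and the number of iterations $K$ are then tuned by minimizing a convergence bound.

That bound is the main theorem of~\cite{hu}. In the notation recalled below, it reads
\begin{equation}\label{eq:printed}
\E\big[\cL(\bt^*)-\cL^*\big]\le (1-\eta\lambda)^K\,\frac{\alpha-B}{K}+B .
\end{equation}
Its derivation writes the algorithm in matrix form, expands the disagreement among devices into block sums of past gradients, and estimates these sums with three results imported from earlier papers.

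Inequality~\eqref{eq:printed} cannot be proved in the stated generality, because it has a counterexample. The fault lies in the factor $1/K$. This paper proves the rest of the statement by a short argument and determines when that factor may be kept. Its contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:printed} without the factor $1/K$, under the original hypotheses and with the original constants (Theorem~\ref{thm:main}). The proof uses no matrices, no expansion over past gradients, and no earlier result on distributed SGD.
\item We show that this correction is forced: no factor smaller than $1$ that depends only on $K$ can stand in place of $1/K$ (Proposition~\ref{prop:counter}).
\item We prove \eqref{eq:printed} exactly as printed when $\alpha\le B$, and also when $\eta\lambda(1-\eta L)K$ is at least a constant times $\ln K$ (Theorem~\ref{thm:range}).
\end{itemize}

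Section~\ref{sec:related} reviews earlier analyses, and Section~\ref{sec:pre} recalls the algorithm. Section~\ref{sec:conv} contains the main proof, Section~\ref{sec:factor} studies the factor $1/K$, and Section~\ref{sec:con} concludes.

\section{Related Works}\label{sec:related}

SGD with periodic averaging, also called local SGD, is usually analyzed by following the average of the local models and bounding their spread around it. Stich~\cite{stich} did so under a bound on the second moment of the gradients. For convex losses, Khaled, Mishchenko and Richt\'arik~\cite[Lemma~1]{khaled} bounded the spread at every step by the accumulated noise alone. Their short estimate is recalled at the end of Section~\ref{sec:conv}. It relies on convexity, which does not follow from the four conditions listed for the theorem of~\cite{hu}.

Without convexity, the customary approach expands the spread over past iterations, splits it into a noise part and a gradient part, and absorbs the gradient part into the descent inequality. Wang and Joshi~\cite{wang} bounded the average squared gradient norm in this way, and \cite{hu} follows their analysis. Haddadpour et al.~\cite{haddadpour} treated the Polyak--\L{}ojasiewicz (PL) condition~\cite{karimi} with decreasing learning rates, and Stich and Karimireddy~\cite{ef} treated quasi-convex and nonconvex losses. Our one-step descent inequality is the standard one from this literature. What differs is that we replace the expansion by a telescoping sum. This sum is accurate enough to give a geometric rate with the floor $B$ on the whole range $\eta L\tau\le1$.

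Weights that run backwards in time and vanish at the end of an epoch were used by Reddi et al.~\cite{reddi} for variance-reduced SGD. Completing a square with a trigonometric weight is the classical way to prove inequalities of Wirtinger type~\cite[Ch.~VII]{hlp}. We borrow both ideas. We know of no earlier use of such trigonometric weights for local SGD, and of no earlier correction of~\eqref{eq:printed}.

\section{Background}\label{sec:pre}

\subsection{Differentially Private PASGD}

Let $\cL:\mathbb{R}^d\to\mathbb{R}$ be the empirical risk and $\cL^*$ its minimum value. A bar denotes the average over the devices, so that $\bar{\bz}=\frac1M\sum_m\bz_m$. All devices start from the same point $\bt^0$, and device $m$ performs
\begin{equation}\label{eq:update}
\bm{w}_m^{k+1}=\bt_m^k-\eta\big(g(\bt_m^k)+\bm{b}_m^{k+1}\big),\qquad
\bt_m^{k+1}=\begin{cases}\bar{\bm{w}}^{k+1}&\text{if $\tau$ divides $k+1$},\\ \bm{w}_m^{k+1}&\text{otherwise}.\end{cases}
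\end{equation}
Here $\eta>0$ is the learning rate, $g$ is a mini-batch gradient, and $\bm{b}_m^{k+1}\sim\mathcal{N}(0,\sigma_m^2\mathbf{I}_d)$. All mini-batches and Gaussian vectors are drawn independently. The model $\bt^*$ is the one of smallest loss among $\bar{\bt}^1,\dots,\bar{\bt}^K$.

\subsection{Two Elementary Facts}

For square-integrable random vectors $\bz=(\bz_1,\dots,\bz_M)$, define the variance across devices by $\Var(\bz):=\frac1M\sum_m\E\|\bz_m-\bar{\bz}\|^2$. Its square root is an $L^2$ norm of a linear function of $\bz$, so it obeys the triangle inequality. Expanding the square shows that, for every square-integrable random vector $\bu$,
\begin{equation}\label{eq:pyth}
\frac1M\sum_m\E\|\bz_m-\bu\|^2=\Var(\bz)+\E\|\bar{\bz}-\bu\|^2 .
\end{equation}
If $\nabla\cL$ is $L$-Lipschitz, integration along a segment gives
\begin{equation}\label{eq:smooth}
\cL(\bt+\bu)\le\cL(\bt)+\langle\nabla\cL(\bt),\bu\rangle+\frac L2\|\bu\|^2 .
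\end{equation}

\section{Convergence Analysis of DP-PASGD}\label{sec:conv}

We work under the four assumptions of~\cite{hu}, required at all points and on all devices:
\begin{enumerate}
\item Smoothness: $\|\nabla\cL(\bt)-\nabla\cL(\bt')\|\le L\|\bt-\bt'\|$;
\item PL condition (called strong convexity in~\cite{hu}): $\frac12\|\nabla\cL(\bt)\|^2\ge\lambda(\cL(\bt)-\cL^*)$;
\item Unbiasedness: $\E[g(\bt)\mid\bt]=\nabla\cL(\bt)$;
\item Bounded variance: $\E[\|g(\bt)-\nabla\cL(\bt)\|^2\mid\bt]\le\xi^2$.
\end{enumerate}
As usual, $0<\lambda\le L$. The upper bound is automatic unless $\cL$ is constant, by \eqref{eq:smooth} with $\bu=-\nabla\cL(\bt)/L$. Put
\[
\alpha:=\cL(\bt^0)-\cL^*,\qquad q:=1-\eta\lambda,\qquad v:=\xi^2+\frac dM\sum_m\sigma_m^2,\qquad
B:=\frac{\eta L+\eta^2L^2(\tau-1)M}{2\lambda M}\,v .
\]

\begin{theorem}[Corrected Error Bound]\label{thm:main}
Let Assumptions 1)--4) hold, let $\eta L+\eta^2L^2\tau(\tau-1)\le1$, and let $K$ be a positive multiple of $\tau$. Then
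\begin{equation}\label{eq:main}
\E\big[\cL(\bt^*)-\cL^*\big]\le\E\big[\cL(\bar{\bt}^K)-\cL^*\big]\le(1-\eta\lambda)^K(\alpha-B)+B .
\end{equation}
\end{theorem}

\begin{IEEEproof}
The first inequality holds by the definition of $\bt^*$. The condition on $\eta$ factors as $(\eta L\tau-1)(\eta L(\tau-1)+1)\le0$, so it says that $\eta L\le s:=1/\tau$. In particular, $q\ge1-s\ge0$.

Let $\bh_m^k:=\nabla\cL(\bt_m^k)$ and $\bn_m^k:=g(\bt_m^k)+\bm{b}_m^{k+1}-\bh_m^k$. Given the past, the vectors $\bn_m^k$ are independent and centered, with second moments at most $\xi^2+d\sigma_m^2$. Hence $\E\|\bar{\bn}^k\|^2\le v/M$ and $\Var(\bn^k)\le v$. We follow three numbers:
\[
F_k:=\E\big[\cL(\bar{\bt}^k)-\cL^*\big],\qquad x_k:=L\sqrt{\Var(\bt^k)},\qquad y_k:=\sqrt{\Var(\bh^k)} .
\]

\emph{Step 1: one iteration.} By \eqref{eq:pyth} with $\bz=\bh^k$ and $\bu=\nabla\cL(\bar{\bt}^k)$, and by Assumption 1),
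\begin{equation}\label{eq:bias}
0\le\E\|\bar{\bh}^k-\nabla\cL(\bar{\bt}^k)\|^2\le x_k^2-y_k^2 .
\end{equation}
Aggregation preserves the average, so $\bar{\bt}^{k+1}=\bar{\bt}^k-\eta(\bar{\bh}^k+\bar{\bn}^k)$. Apply \eqref{eq:smooth}, and then the identity $-2\langle\bm a,\bm b\rangle=\|\bm a-\bm b\|^2-\|\bm a\|^2-\|\bm b\|^2$ together with \eqref{eq:bias} and Assumption 2):
\begin{align}
F_{k+1}&\le F_k-\eta\,\E\langle\nabla\cL(\bar{\bt}^k),\bar{\bh}^k\rangle+\frac{\eta^2L}{2}\Big(\E\|\bar{\bh}^k\|^2+\frac vM\Big)\nonumber\\
&\le qF_k+\frac\eta2\,(x_k^2-y_k^2)+\frac{\eta^2Lv}{2M}-\frac\eta2(1-\eta L)\,\E\|\bar{\bh}^k\|^2 .\label{eq:descent}
\end{align}
Aggregation cannot increase the variance, and the noise is centered given the past. Thus $\Var(\bt^{k+1})\le\Var(\bt^k-\eta\bh^k)+\eta^2v$. The triangle inequality and $\eta L\le s$ give
\begin{equation}\label{eq:spread}
x_{k+1}^2\le(x_k+sy_k)^2+\eta^2L^2v .
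\end{equation}
Note that $y_k$ increases the spread in \eqref{eq:spread} but decreases the error in \eqref{eq:descent}. The next step cancels one effect against the other.

\emph{Step 2: telescoping over one round.} Fix a communication round and renumber its iterates $0,\dots,\tau$, so that $x_0=0$. Let $t_k:=\tan(1-ks)$, so that $t_\tau=0$. For $0\le k<\tau$, write $t=t_{k+1}$. Since $1<\pi/2$, we have $0\le st\le t\tan s<1$ and
\[
t_k=\frac{t+\tan s}{1-t\tan s}\ge\frac{t}{1-st}+s .
\]
Completing the square, we get for all real $x,y$
\[
t(x+sy)^2=\frac{tx^2}{1-st}+sy^2-\frac{s\,\big(tx-(1-st)y\big)^2}{1-st}\le t_kx^2-s(x^2-y^2).
\]
Multiplying \eqref{eq:spread} by $t_{k+1}$ therefore yields
\[
s(x_k^2-y_k^2)\le t_kx_k^2-t_{k+1}x_{k+1}^2+\eta^2L^2v\,t_{k+1}.
\]
Sum over $k$. Both boundary terms vanish, and so
\begin{equation}\label{eq:key}
\sum_{k=0}^{\tau-1}(x_k^2-y_k^2)\le\eta^2L^2v\,\tau\sum_{j=1}^{\tau-1}\tan\frac j\tau\le\frac58\,\eta^2L^2v\,\tau(\tau-1).
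\end{equation}
For the last inequality, recall that $j/\tau$ is the mean of the $j$-th smallest of $\tau-1$ independent uniform points in $[0,1]$. As $\tan$ is convex on $[0,1]$, Jensen's inequality bounds the sum of tangents by $(\tau-1)\int_0^1\tan u\,du$. The integral equals $-\ln\cos1=0.615\ldots<5/8$.

\emph{Step 3: contraction.} Let $S:=\sum_{j=0}^{\tau-1}q^j$. From $q\ge1-1/\tau$ we get
\begin{equation}\label{eq:S}
S\ge\tau\big(1-(1-1/\tau)^\tau\big)\ge(1-1/e)\,\tau>\frac58\,\tau .
\end{equation}
Drop the last term of \eqref{eq:descent} and iterate over the round, bounding by $1$ the powers of $q$ that multiply the nonnegative terms $x_k^2-y_k^2$. By \eqref{eq:key} and \eqref{eq:S},
\[
F_\tau\le q^\tau F_0+\frac{\eta^3L^2v(\tau-1)}{2}\,S+\frac{\eta^2Lv}{2M}\,S=q^\tau F_0+\eta\lambda BS=q^\tau(F_0-B)+B .
\]
Applying this to each of the $K/\tau$ rounds proves \eqref{eq:main}.
\end{IEEEproof}

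The bound in \eqref{eq:main} equals $q^K\alpha+(1-q^K)B$, so it is nondecreasing in $\tau$ and in every $\sigma_m$. These are the monotonicity properties used in~\cite{hu} to reduce the design problem to a search over $K$. They survive the correction, although the minimizing $K$ may change.

The system model of~\cite{hu} also takes the loss to be convex. In that case Step 2 can be replaced by the estimate of Khaled et al.~\cite{khaled}, as follows. A convex $L$-smooth function satisfies $\|\nabla\cL(\bt)-\nabla\cL(\bt')\|^2\le L\langle\nabla\cL(\bt)-\nabla\cL(\bt'),\bt-\bt'\rangle$ \cite[Theorem~2.1.5]{nesterov}. Hence the map $\bt\mapsto\bt-\eta\nabla\cL(\bt)$ is $1$-Lipschitz. By \eqref{eq:pyth}, with $\bu$ the image of $\bar{\bt}^k$, this map does not increase the variance. So $x_{k+1}^2\le x_k^2+\eta^2L^2v$. As $x_k$ returns to $0$ every $\tau$ steps,
\begin{equation}\label{eq:convex}
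x_k^2\le\eta^2L^2v(\tau-1)\quad\text{for all $k$, if $\cL$ is convex.}
\end{equation}
Then \eqref{eq:descent} gives $F_{k+1}\le qF_k+\eta\lambda B$ directly.

\section{The Factor $1/K$}\label{sec:factor}

\subsection{A Counterexample}

The argument in~\cite{hu} compares the average gap over iterations $1,\dots,K$ with the average gap over iterations $0,\dots,K-1$, and then applies this comparison repeatedly. However, the comparison is a single inequality between two overlapping sums, and it does not yield the claimed power of $q$. The following example shows that the conclusion itself fails.

\begin{proposition}\label{prop:counter}
Let $d=1$, and let every sample have the loss $\lambda\theta^2/2$, so that Assumptions 1)--4) hold with $\xi=0$ and any $L\ge\lambda$. Take any $M$ and $\sigma_m$, and any $\eta,\tau,K$ allowed in Theorem~\ref{thm:main}. If $\kappa<q^K$, then for all sufficiently large $|\theta^0|$,
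\[
\E\big[\cL(\theta^*)-\cL^*\big]>\kappa\,q^K(\alpha-B)+B .
\]
In particular, \eqref{eq:printed} fails for such $\theta^0$ whenever $Kq^K>1$.
\end{proposition}

\begin{IEEEproof}
We have $\bar\theta^k=q^k\theta^0+Z_k$, where $Z_k$ is a combination of the Gaussian noises that does not depend on $\theta^0$. As $|\theta^0|\to\infty$,
\[
\cL(\theta^*)/\alpha=\min_{1\le k\le K}(q^k+Z_k/\theta^0)^2\longrightarrow q^{2K}\quad\text{almost surely}.
\]
By Fatou's lemma, $\liminf\E[\cL(\theta^*)]/\alpha\ge q^{2K}$. The right-hand side of the claim, divided by $\alpha$, tends to $\kappa q^K<q^{2K}$.
\end{IEEEproof}

Since $q^K\to1$ as $\eta\to0$, no factor $\kappa<1$ depending only on $K$ can be inserted in \eqref{eq:main}. For a numerical instance, take $\lambda=L=1$, $\eta=1/4$, $\tau=K=2$ and $\sigma_m=0$. The gap is then $81\alpha/256$, whereas \eqref{eq:printed} promises at most $72\alpha/256$.

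For its privacy accounting, \cite{hu} also takes the loss to be Lipschitz. This is not among Assumptions 1)--4), and it can only be meant on a bounded region. Indeed, on all of $\mathbb{R}^d$ it would make $\cL$ bounded by Assumption 2), and a bounded convex function is constant. The numerical instance above stays in a bounded interval, on which its loss is Lipschitz.

\subsection{Where the Printed Bound Holds}

The term dropped from \eqref{eq:descent} gives some extra contraction. For large $K$ this pays for the factor $1/K$.

\begin{theorem}[Range of the Printed Bound]\label{thm:range}
Under the hypotheses of Theorem~\ref{thm:main}, inequality \eqref{eq:printed} holds if $\alpha\le B$. It also holds if
\begin{equation}\label{eq:range}
\eta\lambda(1-\eta L)K\ge c\ln K,
\end{equation}
where $c=1$ if $\cL$ is convex and $c=101$ in general.
\end{theorem}

\begin{IEEEproof}
If $\alpha\le B$, then $\alpha-B\le(\alpha-B)/K$, and Theorem~\ref{thm:main} suffices. Suppose that $\alpha>B$, and put $\delta:=\eta\lambda(1-\eta L)/c$ and $\rho:=q-\delta$. Since $\delta\le1-\eta L\le q\le1$, we have $0\le\rho\le qe^{-\delta}$, so \eqref{eq:range} gives $\rho^K\le q^K/K$. It remains to show that $F_K\le\rho^K(\alpha-B)+B$.

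If $\cL$ is convex, then \eqref{eq:pyth} with $\bu=0$, Assumption 2) and Jensen's inequality give
\[
y_k^2+\E\|\bar{\bh}^k\|^2=\frac1M\sum_m\E\|\bh_m^k\|^2\ge2\lambda F_k .
\]
Insert this and \eqref{eq:convex} into \eqref{eq:descent}, using $y_k^2\ge(1-\eta L)y_k^2$. The result is $F_{k+1}\le\rho F_k+\eta\lambda B\le\rho(F_k-B)+B$, which we iterate.

In general, use $\|\bm a+\bm b\|^2\le101\|\bm a\|^2+\frac{101}{100}\|\bm b\|^2$ with $\bm a=\bar{\bh}^k$ and $\bm a+\bm b=\nabla\cL(\bar{\bt}^k)$. By Assumption 2) and \eqref{eq:bias}, it gives $\E\|\bar{\bh}^k\|^2\ge\frac{2\lambda}{101}F_k-\frac1{100}(x_k^2-y_k^2)$. Hence \eqref{eq:descent} implies
\[
F_{k+1}\le\rho F_k+\frac{101}{100}\cdot\frac\eta2\,(x_k^2-y_k^2)+\frac{\eta^2Lv}{2M}.
\]
Iterate this over a round as in Step 3. Because $\rho\le q$ and $\frac{101}{100}\cdot\frac58=0.63125<1-1/e$, the bounds \eqref{eq:key} and \eqref{eq:S} give
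\[
F_\tau\le\rho^\tau F_0+(1-q^\tau)B\le\rho^\tau(F_0-B)+B .
\]
Applying this to each round completes the proof.
\end{IEEEproof}

If $\tau\ge2$, then $\eta L\le1/2$ and so $q\ge e^{-2\eta\lambda}$. Thus \eqref{eq:printed} holds for every instance when $\eta\lambda K\ge2c\ln K$, and it fails for some instance when $\eta\lambda K<\frac12\ln K$. We have not tried to optimize the constant $101$.

\section{Conclusion}\label{sec:con}

The convergence bound stated for DP-PASGD in~\cite{hu} is false because of its factor $1/K$. Without that factor it holds for the last iterate, under the original assumptions and with the original constants. The proof needs only a descent inequality, a recursion for the spread of the local models, and a telescoping sum that joins them. For $\tau\ge2$, the factor $1/K$ can be restored for all instances once $\eta\lambda K$ is of the order of $\ln K$, and not earlier. Assumption 3) requires every device to sample unbiased gradients of the same loss, and extending the argument to heterogeneous data is a natural next step.

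\end{document}
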